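# Cycles and Chaos in Networked Cournot Competition with a Market Maker

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what happens when the networked Cournot market of Bose, Cai, Low and Wierman is cleared repeatedly, with the generators and the market maker taking turns to play best responses. Demand is linear, costs are quadratic, and flows follow the DC model. If the market maker maximizes social welfare or residual social welfare, the market converges on every network. If it maximizes consumer surplus, the topology matters. On a radial network, for almost all parameters, every trajectory converges to one of finitely many stable cycles. On every graph with a loop, there is a nonempty open set of parameters, line reactances included, for which every trajectory approaches a chaotic attractor. Three nodes suffice.

## I. Introduction

An electricity spot market is cleared again and again, and generators revise their offers after seeing each dispatch. An equilibrium describes such a market well only if these revisions die out.

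Bose, Cai, Low and Wierman [1] showed that the clearing rule decides whether there is an equilibrium at all. One exists when the market maker maximizes social welfare or residual social welfare. It can fail to exist, even on two nodes, when the market maker maximizes consumer surplus. They remark that the market might then oscillate, but do not study this motion.

*The question of this paper is what the market does when it does not settle, and whether the network determines the answer.* The distinction matters for price risk, since a stable cycle can be forecast far ahead and a chaotic price cannot.

### A. Contributions of this paper

We study alternating best responses in the model of [1], with finite line capacities. As a baseline, we show that both welfare objectives lead to convergence from every initial condition, with an exponential rate that does not depend on the network.

Our main result is a dichotomy for consumer surplus: *a graph supports chaos on a nonempty open set of parameters, reactances included, if and only if it contains a loop.* On a tree, almost every choice of parameters makes all trajectories converge to finitely many stable cycles. On a graph with a loop, an open set of parameters makes all trajectories approach a chaotic attractor.

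The reason is a comparison of two gains. A generator offsets less than half of any change in its node's imports. On a tree, as long as the binding constraints stay the same, the market maker amplifies a change in production by at most two. Around a loop, Kirchhoff's voltage law allows a much larger amplification.

We also show that "almost every" cannot be dropped for trees, and that a loop need not support robust chaos when its reactances are prescribed.

### B. Related literature

*Networked Cournot competition:* Cai, Bose and Wierman [2] study a family of objectives and find a potential function for part of it. They note that potential games have convergent learning dynamics, but consumer surplus lies outside that part. Como et al. [3] prove existence and uniqueness results under concavity assumptions. Both papers drop the constraint of [1] that nodal demand be nonnegative. Our baseline adapts the potential of [2] to this constraint, which is also what drives our chaotic examples.

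*Market dynamics:* Chaos in duopolies with non-monotone reaction curves goes back to Rand [4] and Puu [5]. For power markets, best-response bidding is simulated in [6], and chaos under boundedly rational output adjustment is studied in [7]. In our setting the generators' reaction curves are monotone and there is no adjustment speed to tune. We know of no earlier characterization by network topology.

*Piecewise affine maps:* Generic periodicity is known for several classes of piecewise contractions [8]–[10] and for influence systems [11]. Our switching surfaces are quadratic and only the market's own parameters may be perturbed, so we include a proof for our family. It follows the strategy of [9], [11], which weighs the number of itineraries against the contraction rate. Lifting to monomials and arguing by rank are ideas used in [11]. The interval maps that arise in our examples are classical [12], [13].

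## II. Problem Formulation

### A. Notation

We write $e_k$ for the $k$-th unit vector and $x^+$ for the componentwise positive part. A *loop* is a cycle of the graph, and the word *cycle* is kept for periodic trajectories. The letter $C$ denotes constants that may change from line to line.

### B. Network model

The model is that of [1]. The network is a connected simple graph on $n\ge2$ nodes, called *radial* if it is a tree. Lines have positive reactances, which determine the DC shift-factor matrix $H$, and finite capacities $f>0$.

Node $k$ produces $q_k\ge0$, imports $r_k$, and consumes $d_k=q_k+r_k$ at price $a_k-b_kd_k$, where $a_k,b_k>0$. The market maker chooses $r$ from
$$S^M(q)=\{r:\ q+r\ge0,\ |Hr|\le f,\ \mathbf 1^\top r=0\}.$$

### C. Generator profit

Generator $k$ earns $q_k(a_k-b_kd_k)-c_kq_k^2$, with $c_k>0$. Its best response is
$$Q_k(r)=(\mu_k-\theta_kr_k)^+,\qquad \mu_k=\frac{a_k}{2(b_k+c_k)},\qquad \theta_k=\frac{b_k}{2(b_k+c_k)}<\frac12 .$$

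### D. Market maker objectives

The payoff $\pi^M$ is social welfare, residual social welfare, or consumer surplus:
$$W_{soc}=\sum_k\Big(a_kd_k-\frac{b_k}2d_k^2-c_kq_k^2\Big),$$
$$W_{res}=\sum_k\Big(a_kr_k-\frac{b_k}2(r_k^2-q_k^2)\Big),\qquad W_{con}=\sum_k\frac{b_k}2d_k^2 .$$

### E. Dynamic model

A *trajectory* starts from any $q(0)\ge0$ and satisfies
$$r(t)\in\arg\max_{r\in S^M(q(t))}\pi^M(q(t),r),\qquad q(t+1)=Q(r(t)).$$
Ties may be broken arbitrarily. The constant trajectories are the Generalized Nash Equilibria (GNE) of [1].

We use two simple facts. First, $r(t)\ge-q(t)$ gives
$$q_k(t+1)-\bar q_k\le\theta_k\,(q_k(t)-\bar q_k),\qquad \bar q_k:=\frac{\mu_k}{1-\theta_k}=\frac{a_k}{b_k+2c_k}.\tag{1}$$
Second, limits of best responses are best responses when $q$ and the parameters, including $H$, converge. Indeed, if $r'$ is feasible in the limit and $0<\eta<1$, then $(1-\eta)r'$ is feasible for all nearby data.

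The market is **cyclic** if there are finitely many locally asymptotically stable cycles such that every trajectory converges to one of them. Period one is allowed.

The market is **chaotic** if there is a nondegenerate closed line segment $A\subset\mathbb R^n_+$ with the following properties.

1. Each $q(0)\in A$ starts a unique trajectory, and $q(0)\mapsto q(2)$ maps $A$ continuously onto itself.
2. This map is *exact*: every nondegenerate subsegment is mapped onto all of $A$ by some iterate.
3. Every trajectory satisfies $\operatorname{dist}(q(t),A)\to0$ along the even rounds or along the odd rounds.

Exactness implies sensitive dependence on initial conditions and positive topological entropy. A chaotic market has no stable cycle, because every cycle meets $A$.

## III. Convergence under the Welfare Objectives

We address two questions.

1. When the objective guarantees a GNE, does the market reach it?
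2. What can happen under consumer surplus, and on which networks?

This section answers the first, and Section IV answers the second.

**Theorem 1.** *Let $\pi^M=W_{soc}$ or $\pi^M=W_{res}$. On every network the GNE is unique, and every trajectory converges to it with error $O(2^{-t/2})$. The implied constant may depend on the market and the initial condition.*

A potential function alone does not prove this, since the generators' moves change the market maker's feasible set. The key is that the market maker can always move almost halfway to the equilibrium.

*Proof.* Let $\Phi=\pi^M-\frac12\sum_kb_kq_k^2$ and $\|s\|_b^2=\sum_kb_ks_k^2$. In both cases $Q(r)$ maximizes $\Phi(\cdot,r)$ over $q\ge0$. For $W_{soc}$, the derivative $\partial\Phi/\partial q_k$ is generator $k$'s marginal profit. For $W_{res}$, the function $\Phi$ does not depend on $q$.

Put $V(r)=\Phi(Q(r),r)$. Then $\nabla V(r)=\nabla_r\Phi(Q(r),r)$, whose $k$-th entry is $a_k-b_k(Q_k(r)+r_k)$ or $a_k-b_kr_k$. This entry decreases in $r_k$ at rate at least $b_k/2$. Hence
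$$V(r+s)\le V(r)+\nabla V(r)^\top s-\tfrac14\|s\|_b^2 .$$
It follows that
$$\Phi\big(Q(r),r+\tfrac s2\big)=V(r)+\tfrac12\nabla V(r)^\top s-\tfrac18\|s\|_b^2\ \ge\ \tfrac12\big(V(r)+V(r+s)\big).\tag{2}$$

Let $r^*$ maximize $V$ on $S^M(\bar q)$. By (1), $q(t)\le(1+\eta_t)\bar q$ with $\eta_t=C(\max_k\theta_k)^t$. Thus $r(t)/(1+\eta_t)\in S^M(\bar q)$.

Let $m=(r(t)+r^*)/2$. We claim that $m/(1+\eta_t)\in S^M(q(t+1))$. The line limits and the balance equation hold by convexity. If $r_k(t)\ge-\bar q_k$, then
$$q_k(t+1)+m_k\ge(\tfrac12-\theta_k)(r_k(t)+\bar q_k)+\tfrac12(r_k^*+\bar q_k)\ge0,$$
and shrinking $m_k$ towards zero preserves nonnegativity. If $r_k(t)<-\bar q_k$, then $q_k(t+1)>\bar q_k\ge-m_k/(1+\eta_t)$. This proves the claim.

The claim and (2) give
$$V(r(t+1))\ge\Phi(q(t+1),r(t+1))\ge\tfrac12\big(V(r(t))+V(r^*)\big)-C\eta_t .$$
Since $\max_k\theta_k<\frac12$, we get $V(r^*)-V(r(t))\le C2^{-t}$. Strong concavity, applied at the feasible point $r(t)/(1+\eta_t)$, yields $\|r(t)-r^*\|_b^2\le C2^{-t}$.

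So every trajectory converges to $(Q(r^*),r^*)$ at the stated rate. A GNE exists by [1, Theorem 1]. It is a constant trajectory, so it equals this limit. ∎

## IV. Network Topology and Market Outcomes

We now state the main result.

**Theorem 2.** *Let $\pi^M=W_{con}$ and fix the graph.*

*(a) If the graph is a tree, the market is cyclic for an open set of $(a,b,c,f)$ of full Lebesgue measure. Trajectories then converge with error $O(\rho^t)$, where $\rho=\max_k b_k/(b_k+c_k)$.*

*(b) If the graph has a loop, there is a nonempty open set of values of $(a,b,c,f)$ and the reactances for which the market is chaotic and has no GNE.*

Consumer surplus is strictly convex in $r$, so the market maker always picks a vertex of $S^M(q)$. Jumps between vertices cause the nonexistence found in [1]. Theorem 2 shows that on a tree such jumps cannot produce chaos that survives perturbation.

### A. Radial networks

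Part (a) follows from two lemmas.

**Lemma 1.** *On a tree there is a finite list of matrix pairs $(R,K)$ with $\|R\|_1\le2$ such that, for all $q$ and $f$, every vertex of $S^M(q)$ equals $Rq+Kf$ for some pair in the list.*

*Proof.* A vertex solves $n$ independent equations. These are the balance equation, $r_k=-q_k$ for $k$ in a set $Z$, and saturation of a set $E$ of lines, with $|Z|+|E|=n-1$.

Deleting $E$ leaves $|E|+1$ components. The balance and line equations amount to prescribing the sum of $r$ on each component as a linear function of $f$. By independence, each component has a node outside $Z$. Only $|E|+1$ nodes lie outside $Z$, so each component has exactly one.

For $k\in Z$, let $j(k)$ be that node in the component of $k$. Column $k$ of $R$ is then $e_{j(k)}-e_k$, and the other columns vanish. ∎

**Lemma 2.** *Fix $H$. Suppose the conclusion of Lemma 1 holds, either as stated or with $\|R\|_\infty\le2$ for all pairs. Then the conclusion of Theorem 2(a) holds.*

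The hypothesis makes each affine piece of the dynamics a contraction with factor $2\max_k\theta_k=\rho$. The Appendix proves Lemma 2 by controlling the jumps between pieces.

### B. Networks with a loop

We start with a triangle. Lines $12$, $23$ and $13$ have reactances $1$, $1$ and $27$, and
$$\begin{gathered}a=(13848,\,13830,\,51000),\qquad b=(8,9,1),\qquad c=(1,1,1),\\ f_{12}=555,\qquad f_{23}=15,\qquad f_{13}=10^5 .\end{gathered}\tag{3}$$

**Lemma 3.** *In the market (3), every trajectory has $q(5)$ or $q(6)$ in a fixed segment $A$, parametrized by $z=q_1-575\in[-\frac{23}5,1]$. Trajectories from $A$ are unique, and two rounds act on $A$ by*
$$z\mapsto1+\min\{z/5,\,-28z/5\}.\tag{4}$$

*Proof.* Let $F$ be the flow from node 1 to node 2, and $G$ the flow from node 3 to node 2. The flow from 1 to 3 is $(F-G)/27$, and its limit never binds. Thus
$$r=\Big(\frac{G-28F}{27},\ F+G,\ \frac{F-28G}{27}\Big),\qquad |F|\le555,\quad|G|\le15,$$
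$$Q(r)=\Big(\frac{13848-8r_1}{18},\ \frac{13830-9r_2}{20},\ \frac{51000-r_3}{4}\Big).$$
We have $|r_1|\le577$, $|r_2|\le570$ and $|r_3|\le37$. So from round 1 on, at every feasible dispatch,
$$512\le q_1\le1026,\qquad q_2\ge435,\qquad 12700\le d_3\le12800 .$$

For fixed $G$, the feasible values of $F$ form an interval with endpoints
$$F_-=\max\{-555,\,-q_2-G\}\le-420,\qquad F_+=\min\Big\{555,\,\frac{27q_1+G}{28}\Big\}\ge493 .$$
The objective is a strictly convex quadratic in $F$, so an endpoint is optimal. Which one is decided by the sign, at the midpoint, of
$$D:=27\,\partial W_{con}/\partial F=243d_2-224d_1+d_3 .$$
Call a round *forward* if $F=F_+$ and *backward* if $F=F_-$.

*Step 1: A backward round is followed by a forward round.* A backward round has $r_1\ge435$ and $r_2\le-405$. In the next round $q_1\le576$ and $q_2\ge873$, so $F_-=-555$ and the midpoint lies in $[-31,0]$. There $d_1\le609$ and $d_2\ge827$. Hence $D>0$ for every $G$.

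*Step 2: A forward round is followed by a backward round.* A forward round has $r_1\le-510$ and $r_2\ge478$. In the next round $q_1\ge996$ and $y:=q_2\in[435,477]$. So $F_+=555$, $F_-=-y-G$, and the midpoint lies in $[31,68]$. There $d_1\ge924$ and $d_2\le560$. Hence $D<0$ for every $G$, and the optimum has $d_2=0$.

On the edge $d_2=0$ we have $r_1=(28y+29G)/27\le511$, and raising $G$ moves power from node 3 to node 1. Since $8d_1\le12296<d_3$, the optimum is $G=-15$. The dispatch is
$$r^-(y)=\Big(\frac{28y-435}{27},\ -y,\ \frac{435-y}{27}\Big).$$

*Step 3: The forward round after $r^-(y)$.* The productions $q=Q(r^-(y))$ satisfy
$$z:=q_1-575=1-\tfrac{112}{243}(y-435)\in[-19,1],\qquad q_2=887.25+\tfrac9{20}(y-435).\tag{5}$$
In particular $q_2+\frac{27}{28}q_1\in[1442,1443]$. By Step 1, $F=F_+$, and it remains to choose $G$. The two expressions in $F_+$ agree at $G_0=15-27z\ge-12$.

- For $G\le G_0$ we have $d_1=0$ and $d_2\ge1426$. Raising $G$ moves power from node 3 to node 2. Since $9d_2\ge12834>d_3$, the objective increases.
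- For $G\ge G_0$ we have $F=555$, $d_1\le1$ and $d_2\le1459$. Then $27\,\partial W_{con}/\partial G=8d_1+243d_2-28d_3\le-1055$, so the objective decreases.

Therefore $G=\min\{15,G_0\}$, which gives
$$r_1=-q_1,\qquad r_2=570+\min\{\tfrac{27}{28}z,\,-27z\}.$$

*Step 4: Composition.* The next value of $y$ is $435-\frac9{20}(r_2-570)$. Substituting it in (5) gives (4), which maps $[-19,1]$ into $[-\frac{23}5,1]$. Let $A$ consist of the points $Q(r^-(y))$ with $z$ in the latter interval. Round 1 or round 2 is forward, and four rounds later the production lies in $A$. ∎

The map (4) is a skew tent map. The next fact is classical [12], and the Appendix includes a short proof.

**Lemma 4.** *Let $0<\alpha<1<\beta$ and $0<1+\alpha-\alpha\beta<1/(1+\beta)$. Then $T(z)=1+\min\{\alpha z,-\beta z\}$ maps $I=[1-\beta,1]$ onto itself and is exact there. Moreover, $T^2$ maps a neighborhood of $I$ into $I$.*

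For (4), the second hypothesis reads $0<\frac2{25}<\frac5{33}$. So the market (3) is chaotic. The price swings are substantial: over $A$, the price at node 2 takes every value between 706 and 957.

The last lemma, also proved in the Appendix, completes the proof of Theorem 2(b).

**Lemma 5.** *On any graph with a loop there is a nonempty open set of parameters, reactances included, for which the market is chaotic and the flow on one line eventually changes sign in every round.*

### C. Limits of the dichotomy

Neither qualification in Theorem 2 can be removed.

**Proposition 1.** *Let $\pi^M=W_{con}$.*

*(a) A triangle with equal reactances is cyclic for almost all $(a,b,c,f)$.*

*(b) On the three-node path, cycles of arbitrarily large least period occur as the parameters vary. For some parameters, there is a trajectory that converges to no cycle.*

## V. Conclusion and Future Work

Under alternating best responses, the two welfare objectives of [1] bring the market to equilibrium on any network. Consumer surplus generically produces stable cycles on radial networks, while a single loop can make it robustly chaotic.

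Our chaotic examples use a specific adjustment rule, and in each round the market maker leaves some load unserved. The latter also happens at the consumer-surplus equilibrium in [1, Theorem 2]. We have not determined whether chaos persists when generators average over many past rounds, or exactly which reactances permit it on a given graph.

## Appendix

### Proof of Lemma 2

We use the parameters $\omega=(\mu,\theta,b,f)$, which are related to $(a,b,c,f)$ by a diffeomorphism. Let $\Theta=\operatorname{diag}(\theta)$. For $t\ge1$, take the state $x(t)=\mu-\Theta r(t-1)$, so that $q(t)=x(t)^+$.

*Step 1: Branches.* We have $x^+=Jx$ for a diagonal 0–1 matrix $J$. Let $L_1,\dots,L_m$ be the distinct linear maps $(x,f)\mapsto RJx+Kf$, over all $J$ and all listed pairs. Every best response to $x^+$ is one of the $L_i(x,f)$. Consider the following polynomials in $(x,b,f)$, for all choices of $J$, nodes $k$, lines $l$ and indices $i,j$:
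$$x_k,\qquad (Jx+L_i)_k,\qquad f_l\pm(HL_i)_l,\qquad \sum_kb_k\big[(Jx+L_i)_k^2-(Jx+L_j)_k^2\big].$$
Let $g$ be the product of those that are not identically zero.

On a connected component of $\{g\ne0,\ b>0,\ f>0\}$, all these polynomials have constant sign. So $J$ and the set of optimal indices are constant there. If $i$ and $j$ are both optimal, the last polynomial vanishes identically. Its coefficient of each $b_k$ then vanishes, and nonnegativity of demand gives $L_i=L_j$ on the component. Thus $i=j$. Where $g\neq0$, the best response is therefore unique, and its index $\iota$ is locally constant.

Put $\varphi_i(x;\omega)=\mu-\Theta L_i(x,f)$. This is an affine contraction with factor at most $2\max_k\theta_k$. For a word $u=i_1\cdots i_t$, put $\varphi_u=\varphi_{i_t}\circ\dots\circ\varphi_{i_1}$.

Call a symbol $i$ *allowed* at a state if $g=0$ or $i=\iota$ there. Call $u$ *admissible from $x$* if each of its symbols is allowed at the state reached before it. Admissibility is a closed condition on $(x,\omega)$, and every trajectory follows admissible words.

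Fix a closed ball $U_0$ of parameters, and let $\rho_0<1$ bound the contraction factors on it. Choose a closed ball $X$ about $0$ of radius greater than $\max_{i,\,\omega\in U_0}\|\varphi_i(0;\omega)\|/(1-\rho_0)$. Every branch maps $X$ into itself, and every trajectory enters $X$.

*Step 2: A sublevel estimate.* For a left-infinite word $w=\cdots i_{-2}i_{-1}$, define
$$\xi_w(\omega)=\lim_{t\to\infty}\varphi_{i_{-t}\cdots i_{-1}}(0;\omega),\qquad h_w(\omega)=g(\xi_w(\omega),b,f).$$
The limit is uniform in $w$ and locally uniform on the connected complex domain $\{\omega:\max_k|\theta_k|<\frac12\}$. So $h_w$ is holomorphic there, and its derivatives are jointly continuous in $(w,\omega)$, with the product topology on words. At $\theta=0$ we have $h_w=g(\mu,b,f)$. Hence no $h_w$ is identically zero.

At each real $\omega$, some real directional derivative of $h_w$, of some order $k\ge0$, is therefore nonzero. It stays bounded away from zero near $(w,\omega)$. We use the following standard fact [14]: if $k\ge1$ and $|h^{(k)}|\ge1$ on an interval, then $\{|h|\le\eta\}$ has length at most $C_k\eta^{1/k}$. Fubini's theorem and a finite cover of the compact set of pairs $(w,\omega)$ give $C,\gamma>0$ such that
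$$\operatorname{vol}\{\omega\in U_0:\ |h_w(\omega)|\le\eta\}\le C\eta^\gamma\qquad\text{for all $w$ and all $\eta>0$.}\tag{6}$$

*Step 3: Generic orbits meet $\{g=0\}$ finitely often.* Let $v_u(\omega)$ be the coefficient vector of the polynomial $x\mapsto g(\varphi_u(x;\omega),b,f)$, indexed by monomials of degree at most $\deg g$. Its entries are polynomials in $\omega$. Call $\omega$ *regular* if every minor formed from finitely many $v_u$ is either nonzero at $\omega$ or identically zero. There are countably many minors, so almost every $\omega$ is regular.

Let $\omega$ be regular. Take any $x$ and any infinite word, with prefixes $u_t$. Suppose that $g$ vanishes at $\varphi_{u_t}(x;\omega)$ for all $t$ in an infinite set $\mathcal T$. Then the vector $\nu$ of monomials evaluated at $x$ is orthogonal to
$$E(\omega):=\operatorname{span}\{v_{u_t}(\omega):t\in\mathcal T\}.$$
Choose a basis among these vectors. By regularity, the same words give a basis of $E(\omega')$ for all $\omega'$ near $\omega$. The projection $\nu'$ of $\nu$ onto $E(\omega')^\perp$ is thus continuous in $\omega'$. In particular, its entry at the constant monomial is nonzero for $\omega'$ near $\omega$.

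Fix such an $\omega'$. The linear part of $\varphi_{u_t}$ tends to zero and $\varphi_{u_t}(0;\omega')$ is bounded. So the entries of $v_{u_t}(\omega')$ at nonconstant monomials tend to zero. Orthogonality to $\nu'$ forces the remaining entry, $g(\varphi_{u_t}(0;\omega'),b',f')$, to tend to zero along $\mathcal T$.

Along a subsequence of $\mathcal T$, the words $u_t$, aligned at their right ends, converge to a left-infinite word $w$. Then $h_w$ vanishes on a real neighborhood of $\omega$, contradicting Step 2.

*Step 4: Few words are admissible.* Fix a regular $\omega$ in the interior of $U_0$, and fix $\varepsilon>0$. By Step 3, for each $x\in X$ and each infinite word there is $t\ge1$ such that at most $\varepsilon t$ of the first $t$ states are zeros of $g$. The same $t$ works for nearby points and words. By compactness, $t$ can always be taken at most some $t_0$.

Fix an integer $\ell\ge t_0/\varepsilon$. Cutting an orbit in $X$ into such blocks shows that at most $\varepsilon\ell+t_0\le2\varepsilon\ell$ of its first $\ell$ states are zeros. At all other states the symbol is forced. So at most $m^{2\varepsilon\ell}$ words of length $\ell$ are admissible from any one $x\in X$ at $\omega$.

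By closedness, no further words of length $\ell$ become admissible in a neighborhood of $(x,\omega)$. Compactness gives $\delta>0$ such that, for every $x\in X$, at most $m^{2\varepsilon\ell}$ such words in total are admissible within distance $\delta$ of $(x,\omega)$. Also, for $x\in X$ and $\omega'\in U_0$,
$$\|\varphi_u(x;\omega')-\varphi_u(0;\omega)\|\le C\rho_0^{|u|}+C\|\omega'-\omega\| .$$

Let $U$ be a sufficiently small ball about $\omega$. Let $N_t$ count the words of length $t$ that are admissible from some point of $X$ at some parameter in $U$. The last two statements give $N_{t+\ell}\le m^{2\varepsilon\ell}N_t$ for large $t$. Hence $N_t\le Cm^{2\varepsilon t}$.

*Step 5: Conclusion.* Let $B_t$ be the closed set of $\omega'\in U_0$ for which some word $u$ of length $t$ is admissible from a point of $X$ and $g$ has a zero on $\varphi_u(X;\omega')$.

Extend each $u$ to a left-infinite word $w(u)$ in a fixed way. The set $\varphi_u(X;\omega')$ contains $\xi_{w(u)}(\omega')$ and has diameter at most $C\rho_0^t$. A zero of $g$ on it therefore implies $|h_{w(u)}(\omega')|\le C\rho_0^t$. By (6),
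$$\operatorname{vol}(B_t\cap U)\le C\,(m^{2\varepsilon}\rho_0^\gamma)^t .$$
Since $\gamma$ does not depend on $\varepsilon$, we can choose $\varepsilon$ so that this tends to zero. Countably many balls $U$ cover the regular interior points of $U_0$. So the closed set $\bigcap_tB_t$ is null.

Now let $\omega'\in U_0\setminus B_t$. For each admissible $u$ of length $t$, the index $\iota$ is constant on the connected set $\varphi_u(X;\omega')$. Once a trajectory has spent $t$ rounds in $X$, its last $t$ symbols thus determine the next. Its symbols eventually repeat a word from a finite list, and it converges with ratio $\rho$ per round to the periodic orbit of that word.

This orbit lies in the closed sets $\varphi_u(X;\omega')$, on which $g\neq0$ and $\iota$ gives the required symbols. So it is a trajectory with unique best responses. Nearby trajectories follow the same contractions, which gives local asymptotic stability. Finally, the interiors of countably many balls $U_0$ cover the parameter space. ∎

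### Proof of Lemma 4

We have $T([0,1])=I$ and $T([1-\beta,0])=[1+\alpha-\alpha\beta,1]\subset(0,1]$. Since $T\le1$ and $T(1-\beta)>0$, the map $T^2$ sends a neighborhood of $I$ into $I$.

The fixed point is $p=1/(1+\beta)$. The hypothesis $T(1-\beta)<p$ is equivalent to $\lambda:=\alpha\beta^2/(\alpha+\beta)>1$.

Every interval $Y\subset I$ satisfies $|T(Y)|\ge|Y|\,\alpha\beta/(\alpha+\beta)$. Hence $|T^2(Y)|\ge\lambda|Y|$ if $Y$ or $T(Y)$ lies in $[0,1]$. Otherwise $0\in Y$, so $T(Y)$ contains $1$ and a negative point, and thus contains $p$. Lengths cannot grow forever, so some image of any nondegenerate $Y$ contains $p$.

An interval containing $p$ grows by the factor $\beta$ as long as it lies in $[0,1]$. Some later image therefore contains $[0,p]$. The next three contain $[p,1]$, $[1-\beta,p]$ and $[T(1-\beta),1]$, respectively.

The last of these contains a small interval $Y'$ centered at $p$. Since $T(Y')\supset Y'$, the images of $Y'$ are nested. By the same argument, they eventually contain both $[p,1]$ and $[1-\beta,p]$. ∎

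### Proof of Lemma 5

Label three consecutive nodes of a loop $1,2,3$. Call the other loop line at node 1 the *closing line*, and extend the rest of the loop to a spanning tree. Removing lines $12$ and $23$ splits this tree into three *clusters*, containing nodes $1$, $2$ and $3$. The closing line joins clusters 1 and 3.

Give nodes $1,2,3$ and lines $12,23$ the data of the triangle (3), and give the closing line the data of line $13$. The other tree lines get reactance $\varepsilon$, all remaining lines get reactance $1/\varepsilon$, and both kinds get capacity $10^5$. Every *extra* node gets $(a_k,b_k,c_k)=(\varepsilon,\frac12,1)$. We show that for small $\varepsilon$ the conclusion holds for all parameters within a factor $1\pm\varepsilon$ of these.

*Step 1: The limit market.* By (1), every trajectory enters and stays in the box $q\le2\bar q$, where total production is below $10^5$. A DC flow is acyclic, so no line carries more than the total production. Only the limits on lines $12$ and $23$ matter.

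For bounded $r$, the angle differences within a cluster are $O(\varepsilon)$. All angle differences are bounded, so the flows on lines of reactance about $1/\varepsilon$ are also $O(\varepsilon)$. As $\varepsilon\to0$, the linear functions $F$ and $G$ therefore converge to those of the triangle:
$$29F=\hat r_2-27\hat r_1,\qquad 29G=27\hat r_1+28\hat r_2,$$
where $\hat r_j$ is the sum of $r$ over cluster $j$.

In the limit, extra nodes produce nothing. They also receive nothing, since moving their demand to node $1$, $2$ or $3$ in the same cluster preserves $F$ and $G$ and raises $W_{con}$. So the limit market is (3).

Limits of best responses are best responses. We apply this and Lemma 3 to each window of seven rounds in the box. Given $\delta>0$, it follows that for small $\varepsilon$ every trajectory $(q(t),r(t))$ eventually stays within $\delta$ of the attractor of (3). It alternates between the forward and backward parts, so $F$ changes sign in every round.

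*Step 2: The binding constraints.* We exhibit improving directions. The inequalities used are strict on the compact attractor of (3), so they persist for small $\delta$ and $\varepsilon$.

In a forward round the limiting gradient of $W_{con}$ is $(0,9d_2,d_3,0,\dots,0)$, where $0<d_3<9d_2$ and $243d_2<28d_3$. The only constraints that can bind are the upper limits on $F$ and $G$, and $d_k\ge0$ for $k\ne2,3$.

- If $k$ is in cluster 1 and $d_k>0$, take the direction $28e_3-27e_2-e_k$.
- If $k$ is an extra node of cluster $j\in\{2,3\}$ and $d_k>0$, take $e_j-e_k$.

In the limit, each direction strictly raises the objective and raises neither $F$ nor $G$. After adding a small fixed multiple of $e_3-e_2$, it strictly lowers both flows and is still improving. Hence $d_k=0$ for all $k\ne2,3$. Moreover, $e_2-e_3$ is improving and raises both flows. So $r_2$ takes the largest value that the two limits allow.

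In a backward round the limiting gradient is $(8d_1,0,d_3,0,\dots,0)$, where $0<8d_1<d_3<224d_1$. Only the lower limit on $G$ and $d_k\ge0$ for $k\ne1,3$ can bind. Use $28e_1-e_3-27e_k$ for $k$ in cluster 2, and $e_j-e_k$ for an extra node of cluster $j\in\{1,3\}$. Add a small multiple of $e_1-e_3$, which strictly raises $G$. As before, $d_k=0$ for all $k\ne1,3$. Since $e_3-e_1$ is improving, $G=-f_{23}$.

*Step 3: The attractor.* Extra nodes have $r_k=-q_k$ in both kinds of round, so (1) holds with equality and $q_k(t)\to\bar q_k$.

Suppose first that $q_k=\bar q_k$ at these nodes. By Step 2, the forward value of $r_2$ is the minimum of two affine functions of $q_1$, and the backward dispatch is affine in $q_2$. The coefficients tend to those in Lemma 3 as $\varepsilon\to0$. In an affine coordinate $z$ close to $q_1-575$, two rounds therefore act by the map $T$ of Lemma 4, with $(\alpha,\beta)$ close to $(\frac15,\frac{28}5)$. The hypotheses of that lemma are open, so they still hold.

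Let $A$ be the segment of productions that follow such a backward dispatch and have $z\in I$. It is close to the segment of Lemma 3, so Step 2 applies to trajectories from it. This gives properties 1 and 2 of a chaotic market.

On an arbitrary trajectory, $z(t+2)=T(z(t))+o(1)$ along forward rounds, and $z(t)$ eventually stays near $I$. Since $T^2$ maps a neighborhood of $I$ into $I$, we get $\operatorname{dist}(z(t),I)\to0$. The extra productions converge, so $\operatorname{dist}(q(t),A)\to0$ along these rounds. ∎

### Proof of Proposition 1

(a) With equal reactances, the balanced directions that preserve one line flow are the multiples of a permutation of $(1,1,-2)$. A vertex is fixed by two line limits, by one line limit and one zero demand, or by two zero demands. In each case $\|R\|_\infty\le2$, so Lemma 2 applies.

(b) Delete line $13$ from (3), set $f_{12}=600$, and let $a_3\in[52900,53000]$. Now $r=(-F,F+G,-G)$ and $\partial W_{con}/\partial F=9d_2-8d_1$. Start from the response to $r=(y-15,-y,15)$ with $y\in[415,440]$:
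$$q_1=776-\tfrac49y,\qquad q_2=691.5+\tfrac9{20}y,\qquad q_3=\tfrac14(a_3-15).$$

For each $G$, the midpoint of the range $-600\le F\le q_1$ has $d_1\le602$ and $d_2\ge853$. So $F=q_1$. The market maker then picks $G=\pm15$ according to the sign of
$$9(q_1+q_2)-q_3=\tfrac1{20}(y-y_0),\qquad y_0:=5(a_3-52845).$$
We break ties towards $G=15$. The next round has $q_1\in[1027,1033]$ and
$$q_2=y'=\tfrac15y+342.3-\tfrac9{20}G\in[418,438].$$

In that round the midpoint has $d_1\ge928$ and $d_2\le552$, so the optimum has $d_2=0$. On that edge $8d_1<12000<d_3$, so the dispatch is $(y'-15,-y',15)$. The process then repeats.

For $419.4375<y_0<436.3125$, the substitution $s=(y-y_0/5-335.55)/13.5$ turns $y\mapsto y'$, on $0\le s<1$, into the contracted rotation
$$s\mapsto s/5+\tau\pmod 1,\qquad \tau=1+(335.55-0.8\,y_0)/67.5 .$$
As $a_3$ varies, $\tau$ takes every value in $(\frac45,1)$. This family is known to have periodic orbits of every least period at least two. It also attains irrational rotation numbers, and for these its orbits accumulate on a Cantor set (see [13]). ∎
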